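# Limits of Learning a Kalman Filter in a Fixed State Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the Kalman Filter (KF) of an unknown linear system with $n$ states and $m$ outputs can be learned in a state basis that does not depend on the training data. The known $\tilde O(1/\sqrt N)$ guarantee from $N$ samples compares the learned and true states only after a rotation that depends on both the data and the unknown system. We allow this rotation to be replaced by any canonical form whose state covariance is at least the identity, and study worst-case performance over compact classes of stable minimal systems. For error tolerances up to $1/(4nm)$, the best success probability with unlimited data is exactly $1/(n(m-1)+1)$ for complex systems. It is within a factor $9$ of this value for real systems with $n\ge2$ and $m\ge3$. We further show that the squared error has a floor, equal to $\min\{n,\lfloor\sqrt{n(m-1)}\rfloor\}$ for complex systems and within a factor $3$ of this value for real systems with $m\ge3$. Finally, for real systems with $m\ge2$, a randomly drawn canonical form restores learnability, but failure probability $\delta$ at a fixed small tolerance then costs $\Theta(1/\delta^2)$ samples.

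## 1. Introduction

State estimates are usually passed on to something written in coordinates, such as a feedback gain or an alarm threshold. When the KF is learned from data, one would therefore like its coordinates to be determined by the system, and not by the training record.

Tsiamis, Matni and Pappas (2020) gave the first end-to-end guarantee for learning a state-space KF. They identify a model from $N$ outputs, design a Certainty Equivalent (CE) or robust filter, and bound its state error by $\tilde O(\sqrt{\log(1/\delta)/N})$ with probability $1-\delta$. Their formal theorem compares the learned state with $T^*S^{-1}x_t$. The matrix $S$ is a convention, namely a balanced basis of the true system. The orthogonal matrix $T$ is of a different nature: it depends on the data and on the true system, and the learner cannot compute it.

In this paper, we determine how much of $T$ can be removed. One might expect that a better convention would make $T$ unnecessary. This is true for one output. For several outputs it fails for every convention and every algorithm, and the failure worsens as the system grows.

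Our main contributions are the following. The lower bounds hold on one explicit compact class of systems, and the upper bounds hold on every known compact class. Throughout, the state covariance is normalized to be at least $I$.

i) At tolerances up to $1/(4nm)$, the optimal success probability is exactly $1/(n(m-1)+1)$ for complex systems, and $\Theta(1/(nm))$ for real systems with $n\ge2$, $m\ge3$. In these cases $T$ can be replaced by $\log_2(n(m-1)+1)+O(1)$ bits of side information, and by no fewer.

ii) We compute the error that remains when no side information is given. The answer is exact for complex systems and for real systems with $m>n$, and is within a factor $3$ for real systems with $m\ge3$.

iii) For real systems with $m\ge2$, if the convention may be drawn at random, then the optimal failure probability at a fixed tolerance of at most $1/4$ is $\Theta(1/\sqrt N)$. The logarithmic dependence on $1/\delta$ is thus still lost.

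**Related work.** Finite-data realization bounds hold up to a data-dependent unitary matrix (Oymak and Ozay, 2019; Tsiamis and Pappas, 2019). Output prediction needs no basis, admits polylogarithmic regret (Tsiamis and Pappas, 2023), and is unaffected by our results. The closest lower bound is that of Ye et al. (2026, Theorem 5.1), who prove linear regret for state estimation. Their hard system is scalar, and its basis is part of the unknown model. We let the basis be chosen in the learner's favor, in which case single-output systems can be learned (Theorem 4) and linear regret persists for $m\ge2$ (Theorem 2).

The underlying phenomenon is due to Hazewinkel (1977), who showed that multivariable systems have no continuous canonical form. His theorem is the topological content of the case $k=r=1$ below. In practice one uses overlapping local forms (Glover and Willems, 1974; Hannan and Deistler, 1988). The topology of the spaces of systems was studied by Delchamps (1985) and Helmke (1986), and it is classical that cup products bound the number of local forms (Schwarz, 1966). That number does not bound the success probability of a learner, as we show in Sec. 6. Our main technical step is to prove that *rational* cup products do bound it. The proof uses symmetric joins, whose homology was studied by Kallel and Karoui (2011).

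The connection between success probability and short lists of outputs comes from replicable learning (Chase et al., 2023; Dixon et al., 2023). Our $1/\delta^2$ law parallels the coin problem of Impagliazzo et al. (2022). Dym et al. (2024) bound the size of weighted canonicalizations of point clouds. Our upper bounds count the zeros of a Wronskian, a device found in Eisenbud and Harris (1983) and Guruswami and Kopparty (2016).

**Paper structure.** Sec. 2 states the problem. Sec. 3 and 4 give the lower and upper bounds, and Sec. 5 combines them. Sec. 6 works through an example, and Sec. 7 lists what remains open. The proofs are in the Appendix.

**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $\sigma_i$ is the $i$-th largest singular value, and $\mathfrak R_M=(zI-M)^{-1}$. We identify $G=\sum_tG_tz^{-t}$ with the matrix $[G_0\ G_1\ \cdots]$. Its $\mathcal H_2$ norm is then the Frobenius norm, and we write $\langle G,H\rangle=\sum_tG_tH_t^*$. The map $\operatorname{clip}$ replaces each singular value $\sigma$ of a matrix by $\min\{\sigma,1\}$. It is the Frobenius projection onto the spectral unit ball, and is therefore $1$-Lipschitz. The constants $\mathcal C,c>0$ depend only on the class of systems, including $n$ and $m$, and may change from line to line.

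## 2. Problem Formulation

We consider systems in innovation form,

$$x_{t+1}=Ax_t+Ke_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0,\tag{1}$$

where $x_t\in\mathbb F^n$ is the state of the true KF and $y_t\in\mathbb F^m$. The $e_t$ are i.i.d. centered Gaussians with covariance $R\succ0$, circular if $\mathbb F=\mathbb C$. Realizations related by a change of basis describe the same *system*.

**Assumption 1.** $(A,C)$ is observable, $(A,K)$ is controllable, $\rho(A)<1$ and $\rho(A-KC)<1$.

We always use a realization whose stationary state covariance is $I$. It is unique up to a unitary change of basis. A *compact class* is the set of systems given by a compact set of such realizations satisfying Assumption 1. Put

$$W=(I+C\mathfrak R_AK)R^{1/2},\qquad X=\mathfrak R_AKR^{1/2}.$$

Then $\langle X,X\rangle=I$, and the true KF is $XW^{-1}=\mathfrak R_{A-KC}K$.

The state in any other basis is $Sx_t$. We call $S\in\mathbb F^{n\times n}$ *admissible* if $\sigma_n(S)\ge1$. Some normalization is needed, since otherwise any error could be made small by shrinking $S$. A *canonical form* assigns to each system an admissible state $Sx_t$. It need not be continuous or computable, and it may depend on $N$ and on the learner.

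A *learner* is a measurable, possibly randomized, map from $y_0,\dots,y_N$, $N\ge1$, to a strictly causal linear time invariant filter $\tilde x=Fy$ with $n$ outputs and arbitrary order. This includes the CE and robust filters of Tsiamis et al. (2020). We use their steady-state error,

$$\tilde J=\lim_{t\to\infty}\big(\mathbb E\|\tilde x_t-Sx_t\|_2^2\big)^{1/2}=\|FW-SX\|_{\mathcal H_2},\tag{2}$$

where the expectation is over a fresh trajectory. Filters outside $\mathcal H_2$ have infinite error, so we may assume $F\in\mathcal H_2$.

**Problem 1 (Filtering in a fixed basis).** Given a compact class, choose a canonical form and a learner such that $\mathbb P(\tilde J\le\epsilon)\ge1-\delta$ for every system in the class. For which $\epsilon$, $\delta$ and $N$ is this possible?

Our lower bounds use the class $\mathcal L$ of systems with $R=I$ that have a realization satisfying

$$\rho(A)\le\tfrac12,\qquad\begin{bmatrix}A&K\\4C&D\end{bmatrix}\text{ is unitary for some }D.\tag{3}$$

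This is a compact class (Appendix A). Both Gramians are multiples of the identity, and $\|W-I\|_{\mathcal H_\infty}\le1/2$. The difficulty is therefore not caused by weakly excited or weakly observed modes.

## 3. Lower Bounds for Every Canonical Form

Two integers govern the lower bounds. Informally, $k+1$ counts bases among which the learner cannot decide, and $r$ counts the coordinates that are affected.

**Definition.** A pair $(k,r)$ of positive integers with $r\le n$ is *obstructed* in each of the following cases:

- (a) $\mathbb F=\mathbb C$ and $kr^2\le n(m-1)$;
- (b) $\mathbb F=\mathbb R$, $r$ is even, and $kr^2\le4\lfloor n/2\rfloor\lfloor(m-1)/2\rfloor$;
- (c) $\mathbb F=\mathbb R$, $k=1$, $r\in\{1,n\}$, and $r<m$.

**Theorem 1 (Limit on confidence).** *Let $(k,r)$ be obstructed. For every $N$ and every learner, there is a system in $\mathcal L$ such that every admissible $S$ satisfies*

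$$\mathbb P\Big(\tilde J\le\frac{\sqrt r}{4k}\Big)\le\frac1{k+1}.$$

The basis $S$ is chosen last. At the hard system, there is no basis at all that the learner hits with probability above $1/(k+1)$.

Taking $r\le2$ gives the smallest probability, while larger $r$ gives larger tolerances. For example, the choice $r=16k^2$ shows that for $m\ge3$, even the event $\tilde J\le1$ has worst-case probability $O(n^{-1/5})$.

We next bound the size of the error. The second part of the theorem applies to every prediction architecture.

**Theorem 2 (Error floor).** *Let $(1,r)$ be obstructed, and fix $N$.*

*a) For every learner, there is a system in $\mathcal L$ such that every admissible $S$ satisfies*
$$\mathbb E\min\{\tilde J,2\sqrt r\}\ge\sqrt r.$$
*In particular, Problem 1 on $\mathcal L$ requires $\epsilon\ge(1-2\delta)\sqrt r$.*

*b) Let $\tilde x_0,\dots,\tilde x_N\in\mathbb F^n$ be arbitrary, possibly randomized, functions of $y_0,\dots,y_N$. There is a system in $\mathcal L$ such that every admissible $S$ satisfies*
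$$\sum_{t=0}^N\mathbb E\|\tilde x_t-Sx_t\|_2^2\ge r(N-\mathcal C).$$

Both theorems are minimax statements, and the hard system depends on $N$. They do not contradict the consistency of estimation for a fixed system (Hannan and Deistler, 1988).

## 4. Matching Guarantees for Certainty Equivalent Filtering

The usual overlapping parameterization has $\binom{n+m-1}{n}$ local forms. To match Theorem 1 we need far fewer. Let $C_0,\dots,C_{m-1}$ be the rows of $C$, and let $M_s$ be the $n\times n$ matrix with rows

$$\sum_{j=0}^{m-1}s^j\,C_j(A+2jI)^i,\qquad i=0,\dots,n-1.\tag{4}$$

Let $\mathcal O$ be the matrix that stacks $C,CA,\dots,CA^{n-1}$. Expanding the powers in (4) gives $M_s=\Lambda_s\mathcal O$, where $\Lambda_s$ does not depend on the system. Hence $M_sx_t$ is a fixed combination of output forecasts, and is the same in every basis. The next result shows that it rarely loses information.

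**Lemma 3 (Few singular forms).** *Let $(A,C)$ be observable with $\rho(A)<1$. Then $\det M_s$ is a nonzero polynomial in $s$ of degree at most $n(m-1)$. If $s>0$ and $\dim\ker M_s=r$, then it vanishes at $s$ to order at least $r^2$.*

Thus one of $M_1,\dots,M_{n(m-1)+1}$ is always invertible. Moreover, the kernel of $M_1$ always has dimension at most

$$r_\star=\min\big\{n,\lfloor\sqrt{n(m-1)}\rfloor\big\}.$$

Our learners first fit a model $(\hat A,\hat C,\hat K,\hat R)$ in the class (Appendix D). They then follow its CE filter by a static matrix,

$$F=\operatorname{clip}(\Lambda\hat{\mathcal O}/\mu)\;\mathfrak R_{\hat A-\hat K\hat C}\hat K,\tag{5}$$

for a suitable matrix $\Lambda$ and threshold $\mu>0$.

**Theorem 4 (Achievability).** *Fix a compact class, $N$, and $\delta\in(0,1)$, and put $\epsilon_N=\mathcal C\sqrt{\log(2/\delta)/N}$.*

*a) There are a canonical form and an algorithm returning $n(m-1)+1$ filters (5) such that, for every system in the class, one of these filters has $\tilde J\le\epsilon_N$ with probability at least $1-\delta$. Its index depends only on the system.*

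*b) There are a canonical form and a learner returning one filter (5) such that, for every system in the class, $\tilde J\le\sqrt{r_\star}+\epsilon_N$ with probability at least $1-\delta$.*

The constant $\mathcal C$ is obtained by compactness, and we do not claim that it is polynomial in $n$ and $m$.

## 5. End-to-End Limits for the Kalman Filter

Define the optimal confidence and the optimal error by

$$p^\star(\epsilon)=\sup\ \inf_{\mathcal L}\ \mathbb P(\tilde J\le\epsilon),\qquad J^\star=\inf\ \sup_{\mathcal L}\ \mathbb E\tilde J,$$

where the outer optimization is over $N$, canonical forms and learners.

**Corollary 5.** *Let $0<\epsilon\le1/(4nm)$. For complex systems,*

$$p^\star(\epsilon)=\frac1{n(m-1)+1},\qquad(J^\star)^2=r_\star.$$

*For real systems,*

$$\frac1{n(m-1)+1}\le p^\star(\epsilon)\le\frac1{\lfloor n/2\rfloor\lfloor(m-1)/2\rfloor+1},\qquad(J^\star)^2\le r_\star,$$

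*and in addition:*

- *if $m\ge2$, then $p^\star(\epsilon)\le1/2$ and $J^\star\ge1$;*
- *if $m\ge3$, then $(J^\star)^2\ge r_\star/3$;*
- *if $n$ is even and $m$ is odd, then $(J^\star)^2\ge r_\star-1$;*
- *if $m>n$, then $(J^\star)^2=n$.*

For $n\ge2$ and $m\ge3$, the two real bounds on $p^\star$ differ by at most a factor $9$. When $m>n$, no learner has a smaller worst-case error than the filter $F=0$.

The corollary also measures the information carried by the rotation $T$. Suppose that an advisor who knows the system and the data sends $b$ bits, after which the learner succeeds with probability at least $1/2$. A learner that guesses the message succeeds with probability at least $2^{-b-1}$, so $b\ge\log_2(1/p^\star(\epsilon))-1$. By Theorem 4a, $\lceil\log_2(n(m-1)+1)\rceil$ bits suffice, and they preserve the rate $1/\sqrt N$.

One can also try to avoid the hard systems by randomizing. In a *random canonical form*, both the form and the learner depend on a shared seed that is independent of the data. Probabilities now include the seed.

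**Theorem 6 (Random canonical forms).** *Let $\mathbb F=\mathbb R$ and $m\ge2$.*

*a) For every $N$, every random canonical form and every learner, some system in $\mathcal L$ has $\mathbb P(\tilde J>1/4)\ge c/\sqrt N$.*

*b) For every compact class, there are a random canonical form and a learner such that $\mathbb P(\tilde J>\epsilon)\le\mathcal C/(\epsilon\sqrt N)$ for all systems in the class and all $\epsilon\in(0,1]$.*

At a fixed tolerance $\epsilon\le1/4$, the sample complexity on $\mathcal L$ is thus $\Theta(1/\delta^2)$ as $\delta\to0$.

## 6. An Example

Take $n=1$, $m\ge2$, a unit vector $u\in\mathbb F^m$, and the system

$$y_t=e_t+\tfrac14uu^*e_{t-1},\qquad x_t=u^*e_{t-1},\qquad R=I.$$

It belongs to $\mathcal L$. Over $\mathbb R$, turn $u$ along half a circle to $-u$. The system returns to itself while the state changes sign. The probabilities with which a learner favors the two signs are exchanged, so they are equal somewhere along the way. Conversely, estimating $uu^*$ and tossing a coin for the sign succeeds with probability tending to $1/2$.

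On the other hand, covering this family by continuous local forms takes $m$ of them, because the tautological line bundle of $\mathbb{RP}^{m-1}$ has $w_1^{m-1}\ne0$. Counting local forms would therefore suggest the bound $1/m$, which is false for $m\ge3$. This is why case (c) of the definition is restricted to $k=1$.

Over $\mathbb C$, the sign becomes a phase, which cannot be guessed, and $1/m$ is the correct value. Real systems acquire such phases from their oscillatory modes. This is the source of case (b).

## 7. Conclusions & Future Work

We showed that, for multi-output systems, the data-dependent rotation in the end-to-end guarantee for the KF cannot be replaced by any canonical form. It can be compressed to one of $n(m-1)+1$ labels. This number is optimal for complex systems, and optimal up to a constant factor for real systems with $n\ge2$ and $m\ge3$.

Several questions remain open. We have not determined the exact real constants. For real systems with two outputs, we only know that $1/(n+1)\le p^\star\le1/2$ at small tolerances. We also do not know the optimal confidence at constant tolerance.

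## Appendix A. The Hard Systems

**The class $\mathcal L$.** The realizations satisfying (3) form a compact set. Unitarity gives $AA^*+KK^*=I$ and $A^*A+16C^*C=I$. Hence the state covariance is $I$ and the observability Gramian is $I/16$.

Let $H=D+4C\mathfrak R_AK$. For $|z|\ge1$ and $\xi=\mathfrak R_A(z)Kv$, the unitary matrix in (3) maps $(\xi,v)$ to $(z\xi,H(z)v)$. Thus $\|H(z)\|_2\le1$, and $W=I+(H-D)/4$ satisfies $\|W(z)-I\|_2\le1/2$. Since $\det W=\det(zI-A+KC)/\det(zI-A)$, we get $\rho(A-KC)<1$. So $\mathcal L$ is a compact class.

**Families in $\mathcal L$.** We start from pairs $(A_0,u)$ with $A_0$ fixed and $u\in\mathbb F^{m\times n}$ varying, together with a group $\mathcal G$ of unitary matrices commuting with $A_0$.

- In cases (a) and (c), let $\nu=n$. The matrix $A_0$ is diagonal with distinct entries in $[0,1/2]$, and $u$ has unit columns $u_1,\dots,u_\nu$. The group $\mathcal G$ consists of the diagonal unitary matrices over $\mathbb F$.
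- In case (b), let $\nu=\lfloor n/2\rfloor$. The matrix $A_0$ has $\nu$ diagonal blocks, each $1/2$ times a plane rotation, with distinct angles in $(0,\pi)$. The matching blocks of $u$ are $[\operatorname{Re}u_j\ \operatorname{Im}u_j]$ for unit vectors $u_j\in\mathbb C^m$, and $\mathcal G=SO(2)^\nu$. If $n$ is odd, append a zero block to $A_0$ and a fixed unit column to $u$, on which $\mathcal G$ acts trivially.

The eigenvalues of $A_0$ are simple, and $u$ annihilates no eigenvector. Hence $(A_0,u)$ is observable and $Q=\sum_t(A_0^*)^tu^*uA_0^t\succ0$. We apply the standard lossless completion:

$$A=Q^{1/2}A_0Q^{-1/2},\qquad\bar C=uQ^{-1/2},\qquad P=(I-A^*)^{-1}\bar C^*,$$
$$K=(I-A)P,\qquad D=I-\bar CP,\qquad C=\bar C/4.$$

Then $A^*A+\bar C^*\bar C=I$. Using $\bar C^*=(I-A^*)P$, we also find

$$A^*K+\bar C^*D=\big[A^*(I-A)+(I-A^*)-(I-A^*A)\big]P=0,$$
$$K^*K+D^*D-I=P^*\big[(I-A^*)(I-A)-(I-A)-(I-A^*)+(I-A^*A)\big]P=0.$$

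So (3) holds. The transfer functions $W_u,X_u$ depend smoothly on $u$ in $\mathcal H_\infty$.

For $g\in\mathcal G$, replacing $u$ by $ug^*$ replaces $(A,K,C)$ by $(gAg^*,gK,Cg^*)$. Thus $W_{ug^*}=W_u$ and $X_{ug^*}=gX_u$. The system depends only on the orbit of $u$. The orbit space $B$ is $(\mathbb{CP}^{m-1})^\nu$ in cases (a) and (b), and $(\mathbb{RP}^{m-1})^\nu$ in case (c). We give it the quotient Frobenius distance.

Let $\mathbb P_u$ be the law of the data and the learner's randomness. The record $y_0,\dots,y_N$ is a unit lower triangular block Toeplitz transform of white noise. Therefore $\mathrm{KL}(\mathbb P_u\|\mathbb P_{u'})\le(N+1)\|W_{u'}^{-1}W_u-I\|_{\mathcal H_2}^2$, and Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\le\mathcal C\sqrt N\operatorname{dist}(u,u').\tag{6}$$

**The state bundle.** Let $E\to B$ be the vector bundle of pairs $(u,x)$ modulo $(u,x)\sim(ug^*,gx)$. A bundle map $E\to\mathbb F^n$ is a continuous matrix function with $Z(ug^*)=Z(u)g^*$. Every filter $F$ defines one, namely its cross-covariance with the true state:

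$$Z_F(u)=\langle FW_u,X_u\rangle,\qquad\|Z_F(u)\|_F\le\|FW_u\|_{\mathcal H_2}.\tag{7}$$

The inequality holds because $X_u$ has orthonormal rows.

## Appendix B. Topological Lemmas

Fix an obstructed pair $(k,r)$ and the corresponding family. Cohomology has rational coefficients in cases (a) and (b), and coefficients mod $2$ in case (c).

The bundle $E$ is a sum of $\nu$ *blocks*. The $j$-th block is, up to duality, the tautological line bundle of the $j$-th factor of $B$, viewed as a real plane bundle in case (b). Let $\eta_j$ be its first Chern, Pontryagin, or Stiefel–Whitney class in cases (a), (b), (c) respectively. Put

$$(\ell,h)=(r,\ m-1)\ \text{ in cases (a), (c)},\qquad(\ell,h)=\big(r/2,\ \lfloor(m-1)/2\rfloor\big)\ \text{ in case (b)}.$$

In case (b), $\eta_j$ is the square of the generator of its factor. So in all cases, the monomials in the $\eta_j$ with every exponent at most $h$ are linearly independent, and the other monomials vanish. Also $\ell\le\nu$ and $k\ell^2\le\nu h$.

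Let $s_\lambda$ be the Schur polynomial of the $\ell\times\ell$ square partition $\lambda$, and define

$$\chi=s_\lambda(\eta_1,\dots,\eta_\nu).$$

**Lemma 7.** $\chi^k\ne0$.

*Proof.* In case (c), $\chi$ is $\sum_j\eta_j$ or $(\eta_1\cdots\eta_n)^n$, and is nonzero because $r\le h$.

In the other cases we use the following fact (Macdonald, 1995, Chapter I). The coefficients of $s_\lambda$ are nonnegative, and a monomial occurs exactly when its sorted exponent vector is dominated by $\lambda$. For the square, this means that it has degree $\ell^2$ and all exponents at most $\ell$.

Write the variables cyclically in a word of length $k\ell^2$, and cut the word into $k$ pieces of length $\ell^2$. Each piece uses each variable at most $\lceil\ell^2/\nu\rceil\le\ell$ times, so it occurs in $s_\lambda$. The whole word therefore has a positive coefficient in $s_\lambda^k$. Its exponents are at most $\lceil k\ell^2/\nu\rceil\le h$. ∎

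The next lemma is a consequence of the degeneracy formulas of Porteous (1971) and Ronga (1971). We include a proof for completeness.

**Lemma 8.** *Let $Y$ be an open subset of a finite simplicial complex, and let $f:Y\to B$ be continuous. If some bundle map $Z:f^*E\to\mathbb F^n$ has $\dim\ker Z<r$ everywhere, then $f^*\chi=0$.*

*Proof.* In case (b) with $n$ odd, add a trivial line to the source and to the target. This creates one more block, with class $0$, and changes neither the kernels nor $\chi$. We may thus assume that $f^*E$ is exactly a sum of $\nu$ blocks.

Let $\mathrm{Fl}\to Y$ be the bundle of orthogonal decompositions of $f^*E$ into $\nu$ lines $\gamma_1,\dots,\gamma_\nu$, or into $\nu$ unoriented planes in case (b). Let $\zeta_i$ be the class of $\gamma_i$, defined like $\eta_i$, and let $e_i$ be the elementary symmetric polynomials.

The cohomology of the fiber is the polynomial ring in $\zeta$ modulo $e_1(\zeta),\dots,e_\nu(\zeta)$. For lines this is the usual presentation of a flag manifold. For planes it follows from the presentation for $SO(2\nu)/SO(2)^\nu$ (Borel, 1953) by taking invariants of the even sign changes. The Leray–Hirsch theorem and the Whitney formula give

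$$H^*(\mathrm{Fl})=H^*(Y)[\zeta_1,\dots,\zeta_\nu]\big/\big(e_i(\zeta)-e_i(f^*\eta):\ i\le\nu\big).$$

The restriction of $Z$ to $\gamma_1\oplus\dots\oplus\gamma_\ell$, which has rank $r$, is nowhere zero. So the Euler class of $\operatorname{Hom}(\gamma_1\oplus\dots\oplus\gamma_\ell,\mathbb F^n)$ vanishes. This class is $\pm(\zeta_1\cdots\zeta_\ell)^\nu$. For planes, use $\operatorname{Hom}(\gamma,\mathbb R^2)\cong\gamma\otimes\mathbb C$, whose Euler class is $-p_1(\gamma)$. Consequently, its multiple $\prod_i\zeta_i^{\lambda_i+\nu-i}$ is zero too.

Consider the operator on polynomials that antisymmetrizes in $\zeta$, divides by the Vandermonde determinant, and substitutes $f^*\eta$ for $\zeta$. The first two steps are defined over $\mathbb Z$ and are linear over symmetric polynomials. The operator therefore descends to a map $H^*(\mathrm{Fl})\to H^*(Y)$. By the bialternant formula for $s_\lambda$, it sends the vanishing monomial above to $f^*\chi$. ∎

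We now come to the main step. For a parameter $u_\alpha$ and an admissible $S_\alpha$, define the target filter and its success set by

$$F_\alpha=S_\alpha X_{u_\alpha}W_{u_\alpha}^{-1},\qquad\mathcal E_\alpha=\Big\{F:\ \|(F-F_\alpha)W_{u_\alpha}\|_{\mathcal H_2}\le\frac{\sqrt r}{4k}\Big\}.$$

**Lemma 9 (No confident cover).** *There is $\rho_0>0$, independent of $N$ and of the learner, with the following property. Let $B'\subseteq B$ be a closed smooth submanifold on which $\chi^k\ne0$. Then there are no $u_\alpha$, admissible $S_\alpha$, and open cover $\{U_\alpha\}$ of $B'$ such that*

$$\operatorname{dist}(u,u_\alpha)<\rho_0\quad\text{and}\quad\mathbb P_u(F\in\mathcal E_\alpha)>\frac1{k+1}\qquad\text{for all }\alpha\text{ and all }u\in U_\alpha.$$

*Proof.* Put $\beta=1/(4k)$. By uniform continuity, choose $\rho_0$ so that $\operatorname{dist}(u,u')<\rho_0$ implies

$$\|W_{u'}^{-1}W_u\|_{\mathcal H_\infty}\le1+\beta,\qquad\sigma_n\big(\langle X_{u'}W_{u'}^{-1}W_u,X_u\rangle\big)\ge1-\beta.$$

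Suppose that a cover as in the statement exists, and write $Z_\alpha=Z_{F_\alpha}$. Since $S_\alpha$ is admissible, $\sigma_n(Z_\alpha)\ge1-\beta$ on $U_\alpha$. If $\mathcal E_\alpha$ and $\mathcal E_{\alpha'}$ share a filter $F$, apply (7) to $F-F_\alpha$ and to $F-F_{\alpha'}$. On $U_\alpha\cap U_{\alpha'}$ this gives

$$\|Z_\alpha-Z_{\alpha'}\|_F\le\frac{(1+\beta)\sqrt r}{2k}<\frac{(1-\beta)\sqrt r}{2k-1}.\tag{8}$$

**Step a: locally, the targets form at most $k$ clusters.** Triangulate $B'$ so finely that the closed star of each vertex $v$ lies in some $U_\alpha$. Fix one such $\alpha$ for each $v$, and write $Z_v,\mathcal E_v$ for the associated objects. Call two vertices *adjacent* if their success sets intersect.

Consider the adjacency graph on the vertices of a simplex $\tau$. At any point of $\tau$, all their success sets have probability above $1/(k+1)$. Hence no $k+1$ of these vertices are pairwise nonadjacent. In particular, the graph has at most $k$ components. Each component has diameter at most $2k-1$, since alternate vertices of a shortest path of length $2k$ would be pairwise nonadjacent.

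At a point of $\tau$, let $Z$ be a convex combination of the matrices $Z_w$ from one component, and let $v$ lie in that component. By (8), $\|Z-Z_v\|_F<(1-\beta)\sqrt r$. A kernel of dimension $r$ would force $\|Z-Z_v\|_F\ge\sqrt r\,\sigma_n(Z_v)\ge(1-\beta)\sqrt r$. Thus

$$\dim\ker Z<r.\tag{9}$$

**Step b: a larger space on which $\chi^k$ vanishes.** The clusters need not admit a consistent global numbering, so we keep all numberings at once.

Let $Y_\tau$ be the complex of those subsets of $\tau$ that lie in one component of its graph. It is a disjoint union of at most $k$ full simplices. Let $\Omega_\tau$ be the $k$-fold join of $Y_\tau$. Its vertices are pairs $(v,i)$ with $v\in\tau$ and a color $i\in\{1,\dots,k\}$. A set of pairs is a simplex when the vertices of each color lie in one component.

If $\tau'\subseteq\tau$, then $\Omega_{\tau'}\subseteq\Omega_\tau$. Put $\Omega=\bigcup_\tau\Omega_\tau$, and let $\pi:\Omega\to B'$ be the simplicial map $(v,i)\mapsto v$.

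A point $p\in\Omega$ has barycentric coordinates $p_{v,i}$. The $k$ open sets $O_i=\{\sum_vp_{v,i}>0\}$ cover $\Omega$. On $O_i$, the formula

$$\sum_vp_{v,i}\,Z_v(\pi p)\Big/\sum_vp_{v,i}$$

defines a bundle map $\pi^*E\to\mathbb F^n$ satisfying (9). By Lemma 8, $\pi^*\chi$ vanishes on each $O_i$. A class that vanishes on each of $k$ open sets covering a space has zero $k$-th power. Therefore $\pi^*\chi^k=0$.

**Step c: $\pi^*$ is injective.** If $k=1$, then $\pi$ is a homeomorphism. This covers case (c), so we may use rational coefficients.

The symmetric group acts on $\Omega_\tau$ by permuting the colors. We claim that every invariant cycle in the augmented oriented chain complex of $\Omega_\tau$ is the boundary of an invariant chain.

The only reduced homology of $Y_\tau$ is $V=\tilde H_0(Y_\tau)$, and $\dim V\le k-1$. When graded by the number of vertices, the augmented chain complex of a join is the tensor product of those of its factors. By the Künneth formula, the reduced homology of $\Omega_\tau$ is $V^{\otimes k}$. Exchanging two colors exchanges two tensor factors and changes the sign, because it transposes two vertices of an oriented simplex. The invariant classes are thus the alternating tensors in $V^{\otimes k}$. These are zero because $\dim V<k$. So an invariant cycle is a boundary, and averaging a filling over the group makes the filling invariant. This proves the claim.

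We now build a chain map $\phi$ from the augmented chains of $B'$ to those of $\Omega$. It fixes the empty simplex. Inductively, $\phi(\partial\tau)$ is an invariant cycle in $\Omega_\tau$, and we let $\phi(\tau)$ be an invariant chain in $\Omega_\tau$ with this boundary.

The chain $\pi_\#\phi(\tau)$ is supported in $\tau$ and has the dimension of $\tau$, so it is a multiple of $\tau$. By induction its boundary is $\partial\tau$, so it equals $\tau$. Hence $\pi_\#\phi$ is the identity, and $\pi^*$ is injective.

Steps b and c give $\chi^k=0$ on $B'$, a contradiction. ∎

## Appendix C. Proofs

### Proof of Theorem 1

Suppose the theorem fails. Then every $\alpha\in B$, with a representative $u_\alpha$, has an admissible $S_\alpha$ such that $\mathbb P_{u_\alpha}(F\in\mathcal E_\alpha)>1/(k+1)$. By (6), the same event has probability above $1/(k+1)$ throughout a neighborhood $U_\alpha$ of $\alpha$, which we take of radius less than $\rho_0$. These neighborhoods cover $B$, contradicting Lemmas 7 and 9. ∎

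### Proof of Theorem 2

By Lemmas 7 and 8, every bundle map $E\to\mathbb F^n$ has a kernel of dimension at least $r$ at some point.

**Part a.** Let $Z(u)=\mathbb E_u[\operatorname{clip}Z_F(u)]$. It satisfies $Z(ug^*)=Z(u)g^*$, and it is continuous by (6) and dominated convergence. So there are $u$ and an orthogonal projector $P$ of rank $r$ with $Z(u)P=0$.

For admissible $S$, the matrix $\operatorname{clip}S$ is unitary. Moreover, $Z_F(u)-S=\langle FW_u-SX_u,X_u\rangle$ has Frobenius norm at most $\tilde J$. Therefore

$$\sqrt r=\|(\operatorname{clip}S-Z(u))P\|_F\le\mathbb E_u\|(\operatorname{clip}S-\operatorname{clip}Z_F(u))P\|_F\le\mathbb E_u\min\{\tilde J,2\sqrt r\}.$$

If $\mathbb P(\tilde J\le\epsilon)\ge1-\delta$, the right side is at most $\epsilon+2\delta\sqrt r$.

**Part b.** We may assume that the $\tilde x_t$ are square integrable under every $\mathbb P_u$, since otherwise some system has infinite error. Let

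$$\Gamma_u=\sum_{t=0}^N\mathbb E_ux_tx_t^*=\sum_{t=0}^N\big(I-A^t(A^*)^t\big)\succeq(N-\mathcal C)I,$$

where $\mathcal C=\sup_{\mathcal L}\sum_t\|A^t\|_2^2$ is finite by compactness. We may assume $N>\mathcal C$. Put $Z(u)=\sum_t\mathbb E_u[\tilde x_tx_t^*]\,\Gamma_u^{-1/2}$, which satisfies $Z(ug^*)=Z(u)g^*$.

To see that $Z$ is continuous, note that the state $x_t(u')$ is a linear function of the outputs, with coefficients continuous in $u'$. As $u'\to u$, the Gaussian likelihood ratio $L_{u'}=d\mathbb P_{u'}/d\mathbb P_u$ tends to $1$ in $L^4(\mathbb P_u)$. Hence $L_{u'}x_t(u')\to x_t(u)$ in $L^2(\mathbb P_u)$, and the Cauchy–Schwarz inequality gives continuity.

Choose $u$ with $\dim\ker Z(u)\ge r$. The $n$ coordinates of the sequence $\Gamma_u^{-1/2}x_t$ are orthonormal for the inner product $\sum_t\mathbb E_u[a_t\bar b_t]$. By Bessel's inequality,

$$\sum_t\mathbb E_u\|\tilde x_t-Sx_t\|_2^2\ge\|Z(u)-S\Gamma_u^{1/2}\|_F^2\ge r\,\sigma_n(S\Gamma_u^{1/2})^2\ge r(N-\mathcal C).\qquad∎$$

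### Proof of Lemma 3

Each row of $M_s$ has degree at most $m-1$ in $s$, which gives the degree bound. For $x\in\mathbb F^n$, define the entire function

$$f_x(t)=\sum_{j=0}^{m-1}C_je^{(A+2jI)t}x.$$

The exponents of the $j$-th term lie in the open disc of radius $1$ around $2j$, and these discs are disjoint. So $f_x\equiv0$ forces $C_je^{At}x\equiv0$ for every $j$, and then $x=0$ by observability. The functions $f_x$ therefore form an $n$-dimensional space of analytic functions, whose Wronskian is not identically zero.

With $s=e^{2t}$, the vector $(f_x(t),f_x'(t),\dots,f_x^{(n-1)}(t))$ equals $M_se^{At}x$. Thus the Wronskian is $e^{t\operatorname{tr}A}\det M_s$, and $\det M_s\not\equiv0$.

Suppose $\dim\ker M_s=r$ at $s=e^{2t_0}$. Then an $r$-dimensional space of the $f_x$ vanishes at $t_0$ to order at least $n$. Choose a basis of the whole space with vanishing orders $a_1<\dots<a_n$ at $t_0$. We have $a_i\ge i-1$ for all $i$, and $a_i\ge i-1+r$ for the last $r$ indices. Every term in the expansion of the Wronskian of this basis vanishes to order at least $\sum_i(a_i-i+1)\ge r^2$. Since $t\mapsto e^{2t}$ has nonzero derivative, $\det M_s$ vanishes to order at least $r^2$ as well. ∎

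### Proof of Theorem 4

Let $\Delta=\|\hat W-W\|_{\mathcal H_2}$ for the estimator of Lemma 10. Then $\Delta\le\mathcal C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$.

For $t\ge1$, the $t$-th coefficient of $\mathcal OX$ stacks $W_t,\dots,W_{t+n-1}$. Hence

$$\|\hat{\mathcal O}\hat X-\mathcal OX\|_{\mathcal H_2}\le\sqrt n\,\Delta.\tag{10}$$

Since $X$ has orthonormal rows, $\operatorname{clip}(M)X=\operatorname{clip}(MX)$ for every $M$, and likewise for $\hat X$. So the filter (5) satisfies $F\hat W=\operatorname{clip}(\Lambda\hat{\mathcal O}\hat X/\mu)$. Also $\|F\|_{\mathcal H_\infty}\le\mathcal C$ by compactness. Writing $FW=F\hat W+F(W-\hat W)$ and using (10), we obtain

$$\|FW-\operatorname{clip}(\Lambda\mathcal O/\mu)X\|_{\mathcal H_2}\le\mathcal C\big(1+\|\Lambda\|_2/\mu\big)\Delta.\tag{11}$$

**Part a.** Let $s$ range over $1,\dots,n(m-1)+1$, and let $\mu$ be the minimum over the class of $\max_s\sigma_n(M_s)$. By Lemma 3 and compactness, $\mu>0$. For each system, take the first $s$ with $\sigma_n(M_s)\ge\mu$, and set $S=\operatorname{clip}(M_s/\mu)$. This matrix is unitary, and $Sx_t$ does not depend on the chosen realization. Return the filters (5) for all $\Lambda=\Lambda_s$. By (11), the filter with the system's own index has $\tilde J\le\mathcal C\Delta$.

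**Part b.** By Lemma 3, $M_1$ has rank at least $n-r_\star$. Let $\mu>0$ be the minimum of $\sigma_{n-r_\star}(M_1)$ over the class, or let $\mu=1$ if $r_\star=n$. For each system, fix a realization and a unitary polar factor $S$ of $M_1$. The matrix $\operatorname{clip}(M_1/\mu)$ has polar factor $S$, and at most $r_\star$ of its singular values are below $1$. Hence $\|\operatorname{clip}(M_1/\mu)-S\|_F\le\sqrt{r_\star}$. With $\Lambda=\Lambda_1$, (11) gives $\tilde J\le\sqrt{r_\star}+\mathcal C\Delta$. ∎

### Proof of Corollary 5

Choose uniformly from the list of Theorem 4a. Letting $N\to\infty$ and then $\delta\to0$ gives the lower bound on $p^\star$. For the upper bounds, apply Theorem 1 to the pair $(n(m-1),1)$ over $\mathbb C$, and to the pairs $(\lfloor n/2\rfloor\lfloor(m-1)/2\rfloor,2)$ and $(1,1)$ over $\mathbb R$. In each case $\sqrt r/(4k)\ge1/(4nm)$. When the first entry is $0$, the bound is trivial.

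The proof of Theorem 4b and Lemma 10 give $\mathbb E\tilde J\le\sqrt{r_\star}+\mathcal C/\sqrt N$. Theorem 2a gives $(J^\star)^2\ge r$ for every obstructed $(1,r)$. Over $\mathbb C$ with $m\ge2$, take $r=r_\star$. Over $\mathbb R$, take $r=1$ if $m\ge2$, and $r=n$ if $m>n$. If $n$ is even and $m\ge3$ is odd, take the largest even $r\le r_\star$. For $m=1$ we have $r_\star=0$, and there is nothing to prove.

Finally, let $\mathbb F=\mathbb R$ and $m\ge3$. If $r_\star\le3$, take $r=1$. Otherwise $n\ge2$, so $4\lfloor n/2\rfloor\lfloor(m-1)/2\rfloor\ge\frac49n(m-1)$. The largest even $r\le\frac23r_\star$ then gives an obstructed pair, and $r\ge r_\star/3$. ∎

### Proof of Theorem 6

**Part a.** Use case (c) with $k=r=1$. Let $B'\cong\mathbb{RP}^1$ be obtained by turning $u_1$ in a fixed plane while the other columns stay fixed. On $B'$ we have $\chi=\eta_1\ne0$.

By (6), we can cover $B'$ by $L\le\mathcal C\sqrt N$ open arcs $U_\alpha$ with centers $u_\alpha$ and radius less than $\rho_0$, such that $\mathrm{TV}(\mathbb P_u,\mathbb P_{u_\alpha})\le1/4$ on $U_\alpha$.

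Fix the seed. If the learner had $\tilde J\le1/4$ with probability above $3/4$ at every center, this cover would contradict Lemma 9. So the $L$ conditional failure probabilities sum to at least $1/4$. After averaging over the seed, one center has failure probability at least $1/(4L)$.

**Part b.** The seed is a matrix $\Lambda\in\mathbb R^{n\times nm}$ with independent entries, uniform on $[-1,1]$. Let $S$ be the polar factor of $\Lambda\mathcal O$. The learner multiplies its CE filter by the polar factor of $\Lambda\hat{\mathcal O}$.

Put $\sigma=\sigma_n(\Lambda\mathcal O)$. It is at least $n^{-1/2}$ times the smallest distance from a row of $\Lambda\mathcal O$ to the span of the other rows. For row $i$, this distance is at least $|(\Lambda\mathcal Ov)_i|$, where $v$ is a unit normal determined by the other rows. Since $\|\mathcal Ov\|_2\ge c$, the variable $(\Lambda\mathcal Ov)_i$ has a bounded density given the other rows. Thus $\mathbb P(\sigma\le t)\le\mathcal Ct$ for all $t\ge0$.

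Suppose that $\sigma>\mathcal C_1\Delta/\epsilon$, where $\mathcal C_1$ is a large constant. Multiplying by $X$ or $\hat X$ preserves singular values, so (10) gives $\sigma_n(\Lambda\hat{\mathcal O})\ge\sigma/2$. Both polar factors are then given by $\operatorname{clip}(\cdot/\mu)$ with $\mu=\sigma/2$. Since $\sigma$ and $\|\Lambda\|_2$ are bounded, (11) gives $\tilde J\le\mathcal C\Delta/\sigma\le\epsilon$.

The variables $\sigma$ and $\Delta$ are independent, so Lemma 10 yields

$$\mathbb P(\tilde J>\epsilon)\le\mathbb P(\sigma\le\mathcal C_1\Delta/\epsilon)\le\frac{\mathcal C\,\mathbb E\Delta}{\epsilon}\le\frac{\mathcal C}{\epsilon\sqrt N}.\qquad∎$$

## Appendix D. Identification Algorithm and Analysis

Any estimator with the following guarantee can be used in (5). We give a standard covariance-matching argument, which covers both fields and has no logarithmic factors.

**Lemma 10.** *For every compact class, there is an estimator with values in the class such that $\Delta=\|\hat W-W\|_{\mathcal H_2}$ satisfies $\mathbb P(\Delta>t)\le\mathcal Ce^{-cNt^2}$ for all $t>0$. In particular, $\mathbb E\Delta\le\mathcal C/\sqrt N$.*

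*Proof.* The stationary autocovariances are $\Sigma_0=CC^*+R$ and $\Sigma_i=CA^{i-1}(AC^*+KR)$ for $i\ge1$. Let $\bar\Sigma_i=N^{-1}\sum_{t=0}^{N-i}y_{t+i}y_t^*$. Choose, measurably, a model in the class whose autocovariances $\hat\Sigma_i$ minimize $\max_{0\le i\le2n}\|\hat\Sigma_i-\bar\Sigma_i\|_F$. Then

$$\kappa:=\max_{i\le2n}\|\hat\Sigma_i-\Sigma_i\|_F\le2\max_{i\le2n}\|\bar\Sigma_i-\Sigma_i\|_F.$$

Each entry of $\bar\Sigma_i$ has bias $O(1/N)$. It is a quadratic form in a standard Gaussian vector, whose matrix has spectral norm $O(1/N)$ and Frobenius norm $O(1/\sqrt N)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that such a form, with matrix $M$, deviates from its mean by more than $t$ with probability at most $\mathcal C\exp(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_2\})$. Hence

$$\mathbb P(\kappa>t)\le\mathcal Ce^{-cN\min\{t,t^2\}}.$$

Since $\Delta$ is bounded on the class, it suffices to show that $\Delta\le\mathcal C\kappa$.

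The sequence $(\hat\Sigma_i-\Sigma_i)_{i\ge1}$ satisfies the recurrence with characteristic polynomial $\det(zI-A)\det(zI-\hat A)$. This recurrence has order $2n$, and its roots lie in a fixed disc of radius less than $1$. Therefore $\sum_i\|\hat\Sigma_i-\Sigma_i\|_F\le\mathcal C\kappa$, and so $\|\hat W\hat W^*-WW^*\|_2\le\mathcal C\kappa$ on the unit circle.

Let $V=W^{-1}\hat W$. Multiplying by $\hat W^{-1}$ on the left and by $(W^*)^{-1}$ on the right gives $\|V^*-V^{-1}\|_2\le\mathcal C\kappa$ on the circle. Since $V^{-1}$ is causal, comparing Fourier coefficients yields

$$\|V-V_0\|_{\mathcal H_2}\le\mathcal C\kappa,\qquad\|V_0^*-V_0^{-1}\|_2\le\mathcal C\kappa,$$

where $V_0=R^{-1/2}\hat R^{1/2}$. As $V_0^*-V_0^{-1}=\hat R^{-1/2}(\hat R-R)R^{-1/2}$, we get $\|\hat R-R\|_2\le\mathcal C\kappa$, and hence $\|V_0-I\|_2\le\mathcal C\kappa$. Thus $\Delta=\|W(V-I)\|_{\mathcal H_2}\le\mathcal C\kappa$. ∎
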